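# Warm-starting Contextual Bandits with Best-Action Labels: The Optimal Exponent of the Bias Is Two Thirds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a contextual bandit learner can gain from an initial dataset in which an expert marks the best of $K$ actions. Suppose that the best policy in a class $\Pi$ disagrees with the expert with probability at most $\Delta$. Given enough labels, and for classes of at least polynomial size, the minimax regret over $T$ rounds is
$$\Theta\Big(\min\Big\{T\Delta,\ \ (K\ln|\Pi|)^{1/3}(T\Delta)^{2/3},\ \ \sqrt{KT\ln|\Pi|}\Big\}\Big).$$
The outer terms are what each data source gives alone. The middle term can be polynomially smaller than both, and it cannot be reached by reweighting the sources to select policies from $\Pi$. When $\Delta$ is unknown it remains attainable up to logarithms, but only by raising the worst-case regret from $T^{1/2}$ to $T^{3/5}$.

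## 1 Introduction

An expert who prepares a learning system for deployment can rarely say what every action would cost, but can often say which action is best. An editor picks the article to display, and a physician picks the treatment. Such experts may use information or rules that the system lacks. Even the best available policy then disagrees with them on some fraction $\Delta$ of cases, and the policy that imitates them best need not have the lowest cost. Contextual bandit (CB) feedback collected after deployment has to correct this bias.

Zhang, Agarwal, Daumé, Langford and Negahban (2019) introduced a framework for such warm starts, with best-action labels as their Example 1. Their algorithm, ARRoW-CB, searches over weightings of the supervised and CB data. Its guarantee is within a constant factor of the one obtained by selecting a single source (their Proposition 3). It therefore either pays $T\Delta$ for the bias or pays for learning from scratch. They also prove that one source suffices in a fully supervised analogue (their Proposition 4), and they suggest better exploration as the route to improvement.

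We show how far the guarantee can be improved for best-action labels. Better exploration over the policy class cannot beat the better single source (§2.1). A learner that uses the labels to decide *where to explore* can beat it, replacing $T\Delta$ by $(T\Delta)^{2/3}$, and a matching lower bound shows that this is the limit (§3). We also find the price of not knowing $\Delta$ (§4). The table gives a snapshot with $n\ge T^{2/3}$ labels, omitting $K$, $\ln|\Pi|$ and logarithms.

| | $\Delta=T^{-1/2}$ | $\Delta=T^{-2/5}$ | $\Delta=1$ |
|---|---|---|---|
| Guarantee of ARRoW-CB | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |
| Better single source, or best proper learner | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |
| Both sources, $\Delta$ known | $T^{1/3}$ | $T^{2/5}$ | $T^{1/2}$ |
| Both sources, $\Delta$ unknown | $T^{1/3}$ | $T^{2/5}$ | $T^{3/5}$ |

The middle two rows are minimax rates. In the last row, achieving $T^{2/5}$ forces $T^{3/5}$.

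**Relation to prior work.** Later work on biased offline data, such as Cheung and Lyu (2024), assumes logged rewards whose means are close to the online ones. Our labels carry no cost values. The closest rates we know are those of Wei, Luo and Agarwal (2020). They obtain regret $\min\{\sqrt T,\sqrt{\mathcal E}\,T^{1/4}\}$ from a cost predictor with total error $\mathcal E$, and show that not knowing $\mathcal E$ has a price. In our setting every predictor may have $\mathcal E=\Omega(T)$. The best policy may also have constant cost, so small-loss bounds (Allen-Zhu et al., 2018) give no gain. Agarwal et al. (2023) study best actions revealed by users during the interaction, and Joshi et al. (2025) study correct demonstrations without bandit feedback.

Our proofs build on several earlier ideas. Exploring only on some contexts appears in the disagreement-based method of Bietti et al. (2018), but we need no disagreement coefficient or margin condition. We learn those contexts by sleeping experts (Freund et al., 1997), with an update in the style of Cesa-Bianchi et al. (2007). Related online-to-batch arguments appear in multi-group learning (Tosh and Hsu, 2022) and list learning (Cohen et al., 2025). Favoring one baseline through the prior follows Lattimore (2015).

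Our hard instances combine the hidden context of Erez et al. (2024), noise shared across actions (Gerchinovitz and Lattimore, 2016), and the random policies and safe action of Marinov and Zimmert (2021). The tight stochastic bound in the last paper covers only proper learners. Since improper learners are strictly stronger here, we prove a testing lemma that covers all learners.

## 2 Notation and Problem Specification

We write $I(\cdot)$ for an indicator, and $\lesssim$ and $\asymp$ for comparisons up to universal constants. The letter $C$ denotes a universal constant.

A distribution $D$ generates a context $x$, a cost vector $c\in[0,1]^K$ and a label $y\in[K]$, where $K\ge2$. The learner knows a finite class $\Pi$ of policies mapping contexts to $[K]$.

**Warm-start:** The learner is given $n\ge2$ independent copies of $(x,y)$.

**Interaction:** In each of $T\ge4$ rounds, a fresh $(x_t,c_t)$ is drawn. The learner sees $x_t$, plays $a_t$, and sees only $c_t(a_t)$.

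**Definition 1.** $D$ has *best-action labels* if $\mathbb E[c(y)\mid x,y]\le\mathbb E[c(a)\mid x,y]$ almost surely, for all $a\in[K]$.

This holds whenever the expert acts optimally given the context and any private information. It includes the case $y\in\arg\min_a c(a)$ of Zhang et al., and our lower bounds for best-action labels use only that case.

Let $L(\pi)=\mathbb E\,c(\pi(x))$, and let $\pi^*$ minimize $L$ over $\Pi$. Let $\operatorname{err}(\pi)=\mathbb P(\pi(x)\ne y)$ and $\nu=\min_{\pi\in\Pi}\operatorname{err}(\pi)$. The regret is
$$R=\mathbb E\sum_{t=1}^Tc_t(a_t)-T\,L(\pi^*).$$
Zhang et al. compare with the best policy on the realized contexts. Appendix F shows that this gives the same minimax and adaptive rates in expectation.

Let $\mathcal D(\Delta)$ be the set of distributions with best-action labels and $\operatorname{err}(\pi^*)\le\Delta$. The second condition implies
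$$\operatorname{err}(\pi)-\operatorname{err}(\pi^*)\ \ge\ \mathbb P(\pi(x)\ne\pi^*(x))-2\Delta\ \ge\ L(\pi)-L(\pi^*)-2\Delta ,$$
so the labels are $(1,2\Delta)$-similar to the costs in the sense of Zhang et al.

Throughout, $d$ is a known number with $d\ge\ln|\Pi|$ and $d\ge8\ln(KT)$. The minimax regret is
$$\mathfrak R(\Delta)=\sup_{\Pi:\,\ln|\Pi|\le d}\ \ \inf_{\text{learners}}\ \ \sup_{D\in\mathcal D(\Delta)}R .$$
Our rates are expressed through $\theta=Kd/T$ and
$$\phi(s)=\min\{s,\ \theta^{1/3}s^{2/3},\ \theta^{1/2}\},\qquad \psi(s)=\min\{s,\ \theta^{1/3}s^{2/3},\ (\theta s)^{2/5}\}.$$
Since $(\theta s)^{2/5}=(\theta^{1/3}s^{2/3})^{3/5}(\theta^{1/2})^{2/5}$, we have $\phi\le\psi$, with equality for $s\le\theta^{1/4}$.

### 2.1 Limits of Simple Strategies

A learner that ignores CB feedback can be forced to pay $T\Delta/2$, for any $\Delta\le1/2$. Take a context of probability $2\Delta$ whose label is uniform on two actions. One of them always costs $0$, and the other costs $1$ unless it is the label. Labels cannot tell which is which.

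A learner that ignores the labels can be forced to pay $\tilde\Omega(\min\{T,\sqrt{KdT}\})$, even when $\Delta=0$. This is the case $n=2$ of Theorem 1 below.

Many ways of combining the sources do no better. Call a learner *proper* if, before seeing $x_t$, it selects either a policy in $\Pi$ or uniform exploration, possibly at random, and then follows its selection. ARRoW-CB is proper for every set of weights and every exploration rate. So are Exp4 (Auer et al., 2002), the algorithm of Agarwal et al. (2014), and Corral ensembles of these (Agarwal et al., 2017), however they are trained.

**Proposition 1.** *For every $n$ and $\Delta\in(0,1]$, there is a class with $\ln|\Pi|\le d$ on which every proper learner has $R\ge T\min\{\Delta,\sqrt\theta\}/C-1$ for some $D\in\mathcal D(\Delta)$.*

The proof is in Appendix E.

## 3 Known Bias Setting

### 3.1 Algorithm

**Intuition.** Let $\pi_0$ be the best imitator of the expert. Another policy can improve on $\pi_0$ only where it disagrees with $\pi_0$ and $\pi_0$ misses the label. These misses have total probability at most $\Delta$. Each plausible competitor disagrees with $\pi_0$ on a region of probability $O(\Delta)$.

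Now collect such regions for as long as one of them contains uncovered misses of probability $\kappa\Delta$. This stops within $1/\kappa$ steps, so the union has probability $O(\Delta/\kappa)$. Running a CB algorithm inside the union costs about $\sqrt{KdT\Delta/\kappa}$. Following $\pi_0$ outside it costs about $T\kappa\Delta$. Balancing these terms gives the exponent $2/3$.

To learn this set from few labels, Algorithm 1 replaces the greedy search by an online update that outputs a randomized *gate* $q$. Exp4 is recalled in Lemma 3.

> **Algorithm 1: Gated exploration**, with parameter $\kappa\in(0,1]$
>
> 1. Take two disjoint parts of the warm start, each of size $m=\lfloor n/2\rfloor$. Let $\pi_0\in\Pi$ minimize the empirical error $\widehat{\operatorname{err}}$ on the first part.
> 2. Set $v=1$ and $w(\pi)=1/|\Pi|$ for all $\pi$. For each example $(x_i,y_i)$ of the second part, in order:
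>    - Define $q_i(x)=W(x)/(W(x)+v)$, where $W(x)=\sum_{\pi:\,\pi(x)\ne\pi_0(x)}w(\pi)$.
>    - Let $z=\big(I(\pi_0(x_i)\ne y_i)-\kappa\big)/2$.
>    - Multiply $w(\pi)$ by $1+z(1-q_i(x_i))$ for every $\pi$ with $\pi(x_i)\ne\pi_0(x_i)$. Multiply $v$ by $1-zq_i(x_i)$.
> 3. Let $q=\frac1m\sum_{i}q_i$. Start Exp4 with the uniform prior and rates $\eta_s=\sqrt{d/(Ks)}$.
> 4. In round $t$, pass the round to Exp4 with probability $q(x_t)$. Otherwise play $\pi_0(x_t)$.

### 3.2 Minimax Regret

The upper bound below is proved in Appendix A, and the lower bound in Appendix C.

**Theorem 1.** *Let $\beta=\min\{1,\sqrt\theta,d/n\}$. For every $\Delta\in[0,1]$,*
$$\frac TC\Big(\phi(\Delta)+\frac{\beta}{\ln(KT)}\Big)-1\ \le\ \mathfrak R(\Delta)\ \le\ CT\big(\phi(\Delta)+\beta\big)+1 .$$
*The lower bound $T\phi(\Delta)/C-1$ holds even if the learner knows the law of $(x,y)$.*

The term $T\phi(\Delta)$ is the price of bias, and it is determined up to constants. The term $T\beta$ is the price of having finitely many labels. It decays as $1/n$ even though no policy fits the labels.

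**Comparison with one source:** With enough labels, the two sources together beat both individual sources when $\theta\ll\Delta\ll\theta^{1/4}$. The gain is largest at $\Delta=\sqrt\theta$, where the regret falls from $\sqrt{KdT}$ to $(Kd)^{2/3}T^{1/3}$.

**Why the exponent cannot be lowered:** Spread the misses of $\pi_0$ evenly over $1/g$ regions of probability $\Delta$. Each region could then hide an improvement of $g$ per visit without any change in the labels. Checking one region takes about $Kd/g^2$ plays, each costing $g$. The learner must pay either $Kd/g^2$ to check all regions or $T\Delta g$ for overlooking one.

**Fallible experts:** For arbitrary labels, define the expert's own regret as $\mathbb E\max_a\mathbb E[c(y)-c(a)\mid x,y]$. Definition 1 says that it is zero. The following extension is proved in Appendix E.

**Proposition 2.** *If Definition 1 is relaxed to allow expert regret at most $\xi$, then Theorem 1 holds with $\phi(\Delta)$ replaced by $\phi(\Delta)+\min\{\xi,\Delta,\sqrt\theta\}$.*

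The expert's own mistakes are thus paid for linearly, while the inability to imitate the expert is paid for with exponent $2/3$. Taking $\xi=1$ shows that $(1,2\Delta)$-similarity alone cannot guarantee regret below the order of $T\min\{\Delta,\sqrt\theta\}$.

## 4 Unknown Bias Setting

ARRoW-CB does not need to know the bias, whereas the best $\kappa$ in Algorithm 1 depends on $\Delta$. The labels reveal $\nu$, but $\Delta$ can be much larger. Algorithm 2 therefore uses gates at all scales, and gives each scale an exploration budget $B$.

> **Algorithm 2: Gates at all scales**, with budget $B\ge1$
>
> 1. Let $J=\lceil\log_2T\rceil$. Compute $\pi_0$ and gates $q^{(0)},\dots,q^{(J)}$ as in Algorithm 1, using $\kappa=2^{-j}$ for $q^{(j)}$. Let $q^{(J+1)}\equiv1$.
> 2. For each level $j=0,\dots,J+1$, start a copy of Exp4 with rates $\eta_s=B/(Ks)$ and prior $p(\pi)=(1-e^{-d})I(\pi=\pi_0)+e^{-d}/|\Pi|$.
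> 3. In round $t$, toss independent coins with biases $q^{(j)}(x_t)$. Pass the round to the lowest level whose coin lands heads.

**Theorem 2.**

*(a) Algorithm 2 has regret $O(B\ln^2T)$ relative to $\pi_0$. For all $\Delta$ and all $D\in\mathcal D(\Delta)$,*
$$R\ \lesssim\ B\ln^2T+T\min\Big\{\frac{Kd}B,\ \ \frac dn+\min\Big\{\nu,\sqrt{\frac{Kd\,\nu\Delta}B}\Big\}\Big\}.$$

*(b) Let $0<\nu_0\le\Delta\le1$ and $B\ge1$. Set*
$$\gamma=\frac1{1200}\min\Big\{\frac{Kd}B,\ \nu_0,\ \sqrt{\frac{Kd\,\nu_0\Delta}B}\Big\},$$
*and suppose $T\gamma\ge32B$. There are a class with $\ln|\Pi|\le d$ and a family of distributions in $\mathcal D(\Delta)$ that share one law of $(x,y)$, such that the following holds. The family has a member $D_0\in\mathcal D(\nu_0)$ on which the best imitator is optimal. Every learner with $R\le B$ on $D_0$ has $R\ge T\gamma/16$ on another member.*

The proof is in Appendix B. With enough labels, the two parts give the same trade-off up to logarithms. Choosing the budget from the labels removes the last tuning parameter, as shown in Appendix D.

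**Corollary 1.**

*(a) With $B=1+T\phi\big(\widehat{\operatorname{err}}(\pi_0)+d/n\big)$, Algorithm 2 satisfies, for all $\Delta$ and all $D\in\mathcal D(\Delta)$,*
$$R\lesssim\big(1+T\psi(\Delta)+Td/n\big)\ln^2T .$$

*(b) Let $\theta\le1$ and $A\ge1$. Suppose a learner has $R\le AT\phi(s)$ on $\mathcal D(s)$, for all classes with $\ln|\Pi|\le d$ and all $s\in[\theta^{2/5},\theta^{1/4}]$. Then for each $\Delta\in[\theta^{1/4},1]$, it has*
$$R\ge \frac{T(\theta\Delta)^{2/5}}{CA^2}-1$$
*for some such class and some $D\in\mathcal D(\Delta)$.*

**Comparison with known bias:** One algorithm attains the minimax rate, up to logarithms, throughout the range of $\Delta$ where ample labels help. Every algorithm that does so must pay nearly $(Kd\Delta)^{2/5}T^{3/5}$ beyond that range, and Algorithm 2 matches this curve.

## 5 Discussion and Future Work

Best-action labels show where an imitating policy could be improved. Choosing policies from $\Pi$ discards this information, while following different policies on different contexts exploits it at the optimal rate.

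Several questions remain. Our algorithms keep a weight for every policy, whereas ARRoW-CB needs only an optimization oracle. We do not know whether the gate can be learned with such an oracle from equally few labels. Our lower bounds concern the worst class of a given size, and specific classes may allow better rates. The logarithmic gaps in the $\beta$ term and in §4 are also open.

## A Proof of the Upper Bound in Theorem 1

Write $\bar\nu=\nu+d/n$, $u=I(\pi_0(x)\ne y)$ and $\chi_\pi(x)=I(\pi(x)\ne\pi_0(x))$. The proof uses Lemmas 1–3, which follow it.

*Proof.* Condition on the first part of the warm start, and assume the event of Lemma 1. Its complement adds at most $1$ to the regret. Definition 1 gives
$$\mathbb E[c(\pi_0(x))-c(\pi^*(x))\mid x,y]\le u\,\chi_{\pi^*}(x).\tag{1}$$
Indeed, the left side is zero if the two policies agree, at most zero if $\pi_0(x)=y$, and at most one otherwise.

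We have $\mathbb E\chi_{\pi^*}(x)\le\operatorname{err}(\pi_0)+\Delta\lesssim\Delta+d/n$. Lemma 2 therefore yields
$$\mathbb E\,q(x)\lesssim\bar\nu/\kappa,\qquad \mathbb E\big[(1-q(x))\,u\,\chi_{\pi^*}(x)\big]\lesssim\kappa\Delta+d/n.\tag{2}$$

The routing of rounds does not depend on past actions. Given the warm start, the contexts, the costs and the routing coins, Exp4 thus faces a fixed sequence of some length $\tau$. By Lemma 3, its regret against $\pi^*$ is at most $2\sqrt{Kd\tau}$. Apply Jensen's inequality to $\tau$, and apply (1) and (2) to the remaining rounds. This gives
$$R\lesssim T\sqrt{\theta\bar\nu/\kappa}+T\kappa\Delta+Td/n .$$

If $\Delta>\max\{\theta,d/n\}$, then $\bar\nu\le2\Delta$, and we take $\kappa=(\theta/\Delta)^{1/3}$. Otherwise we always play $\pi_0$, which costs $O(T\bar\nu)$ by (1). In both cases,
$$R\lesssim T\min\{\Delta,\theta^{1/3}\Delta^{2/3}\}+Td/n .$$
Exp4 alone has $R\le T\min\{1,2\sqrt\theta\}$. Choosing the option with the smaller bound proves the claim. ∎

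**Lemma 1.** *With probability at least $1-1/T$, we have $\operatorname{err}(\pi_0)\lesssim\bar\nu$ and $\widehat{\operatorname{err}}(\pi_0)+d/n\asymp\bar\nu$.*

*Proof.* If $X$ is binomial with mean $\mu$, then $\mathbb Ee^{-X}\le e^{-\mu/2}$ and $\mathbb Ee^X\le e^{2\mu}$. Apply Markov's inequality and a union bound. With probability at least $1-2e^{-d}\ge 1-1/T$, every $\pi\in\Pi$ satisfies
$$\operatorname{err}(\pi)\le2\,\widehat{\operatorname{err}}(\pi)+4d/m,\qquad\widehat{\operatorname{err}}(\pi)\le2\operatorname{err}(\pi)+2d/m .$$
Hence $\widehat{\operatorname{err}}(\pi_0)\le2\nu+2d/m$ and $\nu\le\operatorname{err}(\pi_0)\le2\,\widehat{\operatorname{err}}(\pi_0)+4d/m$. Finally, $m\ge n/3$. ∎

**Lemma 2.** *Fix $\pi_0$. Taking expectations over the second part of the warm start and a fresh $(x,y)$, every $\pi\in\Pi$ satisfies*
$$\kappa\,\mathbb E\,q(x)\le3\operatorname{err}(\pi_0)+\frac3m,\qquad\mathbb E\big[(1-q(x))\,u\,\chi_\pi(x)\big]\le3\kappa\,\mathbb E\chi_\pi(x)+\frac{8d}m .$$

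*Proof.* All multipliers lie in $[1/2,3/2]$, so the weights stay positive. Step $i$ changes $v+\sum_\pi w(\pi)$ by
$$z\big[(1-q_i(x_i))W(x_i)-q_i(x_i)v\big]=0 .$$
The total weight therefore stays equal to $2$. Over the whole run, $v$ grows by a factor of at most $2$, and $w(\pi)$ by a factor of at most $2|\Pi|$.

Let $b\in[0,1]$, $u\in\{0,1\}$ and $s=b(u-\kappa)/2$. Then $|s|\le1/2$ and $s^2\le b(u+\kappa)/4$. Using $\ln(1\pm s)\ge\pm s-s^2$, we get
$$\ln(1-s)\ge\tfrac b4(\kappa-3u),\qquad\ln(1+s)\ge\tfrac b4(u-3\kappa).$$
Apply these inequalities to the multipliers, with $u_i=I(\pi_0(x_i)\ne y_i)$:
$$\sum_iq_i(x_i)(\kappa-3u_i)\le4\ln2\le3,$$
$$\sum_i(1-q_i(x_i))\chi_\pi(x_i)(u_i-3\kappa)\le4\ln(2|\Pi|)\le8d .$$
The function $q_i$ is independent of $(x_i,y_i)$. Take expectations, divide by $m$, and use $0\le q\le1$. ∎

We include the standard analysis of Exp4 (Auer et al., 2002) in the form we need. On its $s$-th call, Exp4 follows a policy drawn from $Q_s(\pi)\propto p(\pi)\exp(-\eta_s\hat L_{s-1}(\pi))$. Here $\hat L_s=\sum_{i\le s}\hat\ell_i$, and $\hat\ell_s(\pi)$ equals $c_s(a_s)I(\pi(x_s)=a_s)$ divided by the probability of playing $a_s$.

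**Lemma 3.** *For a positive prior $p$, nonincreasing rates, and any fixed sequence of $\tau$ contexts and cost vectors, the expected regret of Exp4 against $\pi$ is at most*
$$\frac{\ln(1/p(\pi))}{\eta_\tau}+\frac K2\sum_{s\le\tau}\eta_s .$$

*Proof.* Let $\Phi_s(\eta)=-\eta^{-1}\ln\sum_{\pi'} p(\pi')e^{-\eta\hat L_s(\pi')}$. By the power mean inequality, $\Phi_s$ is nonincreasing in $\eta$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
$$\Phi_s(\eta_s)-\Phi_{s-1}(\eta_s)\ge\mathbb E_{Q_s}\hat\ell_s-\tfrac{\eta_s}2\,\mathbb E_{Q_s}\hat\ell_s^{\,2}.$$
The left sides sum to at most $\Phi_\tau(\eta_\tau)\le\hat L_\tau(\pi)+\ln(1/p(\pi))/\eta_\tau$. The estimates are unbiased, and $\mathbb E_{Q_s}\hat\ell_s^{\,2}$ has expectation at most $K$. ∎

## B Proof of Theorem 2

### B.1 Upper Bound

*Proof of part (a).* Condition as in Appendix A. This allows $B$ to depend on the first part of the warm start.

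Let $\tau_j$ be the number of rounds passed to level $j$. The prior satisfies $\ln(1/p(\pi_0))\le2e^{-d}\le1/(KT)$ and $\ln(1/p(\pi^*))\le2d$. By Lemma 3, level $j$ has regret
$$O(B\ln T)\ \text{ against }\pi_0,\qquad O(B\ln T)+2Kd\,\tau_j/B\ \text{ against }\pi^*.$$
Using the first bound at every level proves the claim about $\pi_0$. Together with (1), it gives $R\lesssim B\ln^2T+T\bar\nu$. Using the second bound at every level gives $R\lesssim B\ln^2T+TKd/B$.

These two bounds suffice if $\nu\le d/n$. Otherwise put $\kappa^*=\sqrt{Kd\nu/(B\Delta)}$. They also suffice if $\kappa^*\ge1$, because then $\sqrt{Kd\nu\Delta/B}=\kappa^*\Delta\ge\nu$.

In the remaining case, take the largest $j\le J$ with $2^{-j}\ge\kappa^*$. Then $2^{-j}\le2\kappa^*+1/T$. Compare levels $0,\dots,j$ with $\pi^*$, and the higher levels with $\pi_0$. By (2), $\mathbb E\sum_{i\le j}\tau_i\lesssim T\nu2^j$. A round reaches a higher level with probability at most $1-q^{(j)}(x_t)$. So (1) and (2) bound the excess cost of $\pi_0$ over $\pi^*$ on those rounds. Altogether,
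$$R\lesssim B\ln^2T+\frac{Kd}B\,T\nu2^j+T2^{-j}\Delta+\frac{Td}n\ \lesssim\ B\ln^2T+T\kappa^*\Delta+\frac{Td}n .\qquad∎$$

### B.2 A Family of Hard Instances

Fix $g\in(0,1/8]$, $\rho\ge64/T$ and a positive integer $k\le1/\rho$. Put $M=k(K-1)$ and $H=\lceil e^{d/2}\rceil$.

**Contexts.** Each *cell* $j\in[k]$ has probability $\rho$. A context in cell $j$ is a pair $(j,\sigma)$, with $\sigma$ uniform on $\{\pm1\}^H$. The remaining probability goes to a context $\bot$. There the label is 1, action 1 costs $0$, and all other actions cost $1$.

**Policies.** For $j\in[k]$, $a\in\{2,\dots,K\}$ and $h\in[H]$, the policy $\pi_{jah}$ plays $a$ in cell $j$ when $\sigma_h=1$, and plays 1 otherwise. The policy $\mathbf 1$ always plays 1. There are $1+MH\le2KTe^{d/2}\le e^d$ such policies.

**Costs.** In the cells, costs lie in $\{0,1\}$. Action 1 has a fixed mean $\mu_1$, specified later. Under $D_0$, all other actions have mean $\frac12+g$. Under $D_{jah}$, the only change in means is that action $a$ in cell $j$ has mean $\frac12+g-2g\sigma_h$.

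The labels will be chosen so that $(x,y)$ has the same law under all these distributions. We may therefore treat the warm start as part of the learner's internal randomness.

Playing $a\ge2$ in cell $j$ is called a *probe* of $(j,a)$. Let $N_{ja}$ count these probes, and let $N=\sum_{j,a}N_{ja}$. Chebyshev's inequality and $T\rho\ge64$ give
$$\mathbb P\big(\mathrm{Bin}(T,\rho/2)\ge T\rho/4\big)\ge7/8.\tag{3}$$

**Lemma 4.** *Consider any learner, and let $r>0$ satisfy $r\ge4\,\mathbb E_0N/M$ and $g^2r\le d/72$. Then $\mathbb P_{jah}(N_{ja}\le r)\ge5/8$ for some $(j,a,h)$.*

*Proof.* Choose $(j,a)$ with $\mathbb E_0N_{ja}\le r/4$, so that $\mathbb P_0(N_{ja}\le r)\ge3/4$. Halt the learner just before it would make probe number $\lfloor r\rfloor+1$ of this pair. Under every distribution, the probability that it is never halted equals the original probability of $\{N_{ja}\le r\}$.

Let $I_t$ indicate that round $t$ of the halted run probes $(j,a)$, and let $\mu=\frac12+g$. The likelihood ratio of the history under $D_{jah}$, relative to $D_0$, satisfies $\Lambda_{h,0}=1$ and
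$$\Lambda_{h,t}=\Lambda_{h,t-1}(1+I_t\,\sigma_{t,h}\,\zeta_t),\qquad\zeta_t=-\frac{2g\,(c_t(a)-\mu)}{\mu(1-\mu)} .$$
Under $D_0$, condition on the past, on $x_t$, and on $I_t=1$. Then $\zeta_t$ has mean zero and variance $V=4g^2/(\frac14-g^2)\le18g^2\le1$. It follows that $\Lambda_{h,t}^2(1+V)^{-\sum_{s\le t}I_s}$ is a martingale, and so
$$\mathbb E_0\Lambda_{h,t}^2\le e^{Vr}\le e^{d/4}.$$

The uniform mixture over $h$ has likelihood ratio $Z_t=\frac1H\sum_h\Lambda_{h,t}$, which is a martingale. Its increments satisfy
$$\mathbb E_0(Z_t-Z_{t-1})^2=V\,\mathbb E_0\Big[I_t\Big(\frac1H\sum_h\Lambda_{h,t-1}\sigma_{t,h}\Big)^2\Big]\le\frac1{H^2}\sum_h\mathbb E_0\Lambda_{h,t-1}^2\le e^{-d/4}.$$
For the first inequality, bound $I_t$ by the indicator that $x_t$ lies in cell $j$. The signs are then independent of one another and of the past, so the cross terms vanish. This step permits the decision to probe to depend on $\sigma_t$.

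Summing over $t$ gives $\mathbb E_0(Z_T-1)^2\le Te^{-d/4}\le1/16$. The total variation distance between the mixture and $\mathbb P_0$ is thus $\frac12\mathbb E_0|Z_T-1|\le1/8$. Hence the average over $h$ of $\mathbb P_{jah}(N_{ja}\le r)$ is at least $5/8$. ∎

### B.3 Lower Bound

*Proof of part (b).* Use all the policies of §B.2, with
$$\mu_1=\tfrac12,\qquad\rho=\Delta,\qquad g=\frac\gamma\Delta,\qquad k=\Big\lfloor\min\Big\{\frac{\nu_0}{2\gamma},\frac1\Delta\Big\}\Big\rfloor .$$
These parameters are admissible, since $g\le1/1200$, $k\ge1$ and $T\rho=T\gamma/g\ge64$.

We first define the labels. In a cell, let $\mu_a\in\{\frac12-g,\frac12+g,\frac12+3g\}$ be the prescribed mean of action $a\ge2$. Draw $\omega$ uniformly from $[0,1]$ and set
$$c(1)=I(\omega\le\tfrac12),\qquad c(a)=I(g<\omega\le g+\mu_a),\qquad y=\begin{cases}2&\text{if }\omega\le g,\\1&\text{otherwise.}\end{cases}$$
The means are correct because $g+\mu_a\le1$. If $\omega\le g$, then $c(2)=0$. If $\omega>g$, then $c(1)\le c(a)$ for all $a$, because $g+\mu_a\ge\frac12$. So $y$ always minimizes $c$, and the law of $(x,y)$ is common to the family.

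The policy $\mathbf 1$ is the best imitator, and
$$\operatorname{err}(\mathbf 1)=k\gamma\le\nu_0/2,\qquad\operatorname{err}(\pi_{jah})\le\nu_0/2+\Delta/2\le\Delta .$$
Under $D_0$, the policy $\mathbf 1$ has the smallest mean cost at every context. The same is true of $\pi_{jah}$ under $D_{jah}$. Thus $D_0\in\mathcal D(\nu_0)$ and $D_{jah}\in\mathcal D(\Delta)$.

Each probe incurs regret $g$ under $D_0$, so $\mathbb E_0N\le B/g$. Take $r=4B/(gM)$. Since $M\ge\frac K4\min\{\nu_0/(2\gamma),1/\Delta\}$,
$$g^2r=\frac{4B\gamma}{\Delta M}\le\frac{16B}K\max\Big\{\frac{2\gamma^2}{\nu_0\Delta},\,\gamma\Big\}\le\frac{16d}{1200}\le\frac d{72}.\tag{4}$$

Let $(j,a,h)$ be given by Lemma 4. Let $G\sim\mathrm{Bin}(T,\rho/2)$ count the rounds in cell $j$ with $\sigma_h=1$. Under $D_{jah}$, each such round incurs regret at least $g$ unless the learner plays $a$. No round has negative regret in conditional mean.

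By (3) and Lemma 4, with probability at least $1/2$ we have both $G\ge T\rho/4$ and $N_{ja}\le r$. Therefore
$$R\ge g\,\mathbb E_{jah}(G-N_{ja})_+\ge\frac g2\Big(\frac{T\rho}4-r\Big)\ge\frac{T\gamma}8-2B\ge\frac{T\gamma}{16}.\qquad∎$$

Ties among costs are inessential here. Replacing $c(a)$ by $(1-\delta)c(a)+\delta a/K$ makes $y$ the unique minimizer, keeps the feedback equivalent, and changes the regret by $O(\delta T)$.

## C Proof of the Lower Bound in Theorem 1

We bound the two terms separately. Note that $\mathfrak R(\Delta)\ge0$, as one sees from zero costs.

**The bias term.** Let $B=T\phi(\Delta)/40000$. We may assume $B\ge1$. Apply Theorem 2(b) with $\nu_0=\Delta$, and write $\phi=\phi(\Delta)$. We have $Kd/B\ge\theta/\phi$, and also $\phi^2\le\theta$, $\phi\le\Delta$ and $\phi^3\le\theta\Delta^2$. All three entries of the minimum defining $\gamma$ are therefore at least $\phi$. Hence $T\gamma\ge32B$, and every learner has regret at least $B$ on some member of the family. All members share the law of $(x,y)$, so knowing that law does not help.

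**The sample size term.** Let
$$s=\Big\lfloor\frac d{\ln(KT)}\Big\rfloor,\qquad k=\Big\lceil\max\Big\{4,\ \frac{32n}s,\ \sqrt{\frac T{Ks}}\Big\}\Big\rceil,\qquad M=k(K-1).$$
Then $1/k\gtrsim\beta/\ln(KT)$. It suffices to show that $\mathfrak R(0)\ge T/(128k)$ when $k\le T$.

Let the context be uniform on $[s]\times[k]$. Each *block* $i\in[s]$ has a hidden pair $z_i$, drawn independently and uniformly from $[k]\times\{2,\dots,K\}$. Action 1 always costs $1/2$. At context $(i,j)$, action $a\ge2$ costs $0$ if $z_i=(j,a)$, and costs $1$ otherwise. The label is the cheapest action. The class consists of the $M^s\le e^d$ possible labeling functions, so every instance lies in $\mathcal D(0)$.

Fix a block $i$. Given any history, $z_i$ is uniform on its *candidates*, meaning the values consistent with the observations. The warm start contains the hidden context of this block with probability at most $n/(sk)\le1/32$. It contains more than $k/4$ examples from the block with probability at most $1/8$. So with probability at least $27/32$, at least $3M/4$ candidates survive the warm start.

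Call it a *guess* when the learner plays $a$ at $(i,j)$ while $(j,a)$ is a candidate. Starting from at least $3M/4$ candidates, the probability that one of the first $\lfloor M/4\rfloor$ guesses is correct is at most $1/3$. Since $\frac{27}{32}\cdot\frac23>\frac12$, one of the following events has probability at least $1/4$.

1. *The learner makes at least $\lfloor M/4\rfloor\ge M/8$ wrong guesses.* Each incurs regret at least $1/2$, so the block contributes at least $M/64$.

2. *At least $M/2\ge2$ candidates survive all rounds.* Consider a round that starts with this many candidates, and let $p_j$ be the posterior probability that the hidden context is $(i,j)$. At $(i,j)$, action 1 has expected regret $p_j/2$, and every other action has expected regret at least $1/4$. The round contributes at least $\sum_jp_j/(4sk)=1/(4sk)$. Each round starts this way with probability at least $1/4$, so the block contributes at least $T/(16sk)$.

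Summing over blocks, the average regret is at least $\min\{sM/64,\,T/(16k)\}$. This is at least $T/(128k)$, because $sM\ge skK/2\ge T/(2k)$. ∎

## D Proof of Corollary 1

*Part (a).* The function $\phi$ is nondecreasing and concave, with $0\le\phi(s)\le s$. On the event of Lemma 1, this gives
$$T\phi(\nu)\lesssim B\lesssim1+T\psi(\Delta)+Td/n .$$
By the conditional bound proved in §B.1, it remains to show, for $\nu>0$, that
$$X:=\min\Big\{\nu,\ \frac\theta{\phi(\nu)},\ \sqrt{\frac{\theta\nu\Delta}{\phi(\nu)}}\Big\}\le\psi(\Delta).$$
If $\phi(\nu)$ equals $\nu$ or $\sqrt\theta$, then $X\le\phi(\nu)\le\psi(\Delta)$. Otherwise,
$$X=\min\{\nu,\ \ \theta^{2/3}\nu^{-2/3},\ \ \theta^{1/3}\nu^{1/6}\Delta^{1/2}\}.$$
The first entry is at most $\Delta$, and the third is at most $\theta^{1/3}\Delta^{2/3}$. The geometric mean of the second and third, with weights $1/5$ and $4/5$, equals $(\theta\Delta)^{2/5}$.

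*Part (b).* Put $\psi_0=(\theta\Delta)^{2/5}$ and $\nu_0=\psi_0/\Delta$. Then $\nu_0\in[\theta^{2/5},\theta^{1/4}]$, so $\nu_0\le\Delta$ and $\phi(\nu_0)=\theta^{1/3}\nu_0^{2/3}=\theta/\psi_0$.

Take $B=AT\phi(\nu_0)\ge1$ in Theorem 2(b). The three entries of the minimum are $\psi_0/A$, $\psi_0/\Delta$ and $\psi_0/\sqrt A$. Hence $\gamma=\psi_0/(1200A)$.

If $T\gamma\ge32B$, that theorem gives $R\ge T\gamma/16$. Otherwise $\psi_0\lesssim A^2\phi(\nu_0)\le A^2\phi(\Delta)$, and the claim follows from Theorem 1. ∎

## E Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Use the family of §B.2, leaving $\mathbf 1$ out of the class, with
$$\rho=\frac\Delta{64},\qquad k=\Big\lfloor\frac1{2\rho}\Big\rfloor,\qquad\gamma=\min\Big\{\frac\rho8,\frac{\sqrt\theta}{48}\Big\},\qquad g=\frac\gamma\rho,\qquad\mu_1=\frac12-g .$$
We show that $R\ge T\gamma/40$ whenever $T\gamma\ge8$, which suffices. In that case $T\rho\ge64$.

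In the cells, set $c(a)=I(\omega\le\mu_a)$ for all actions, using one uniform $\omega$. Action 1 has the smallest mean, so $y\equiv1$ is a best-action label. Every policy has error $\rho/2\le\Delta$.

Under $D_{jah}$, the policy $\pi_{jah}$ has the smallest mean cost at every context. Every other policy has excess cost $\gamma$. A round of uniform exploration has excess cost at least $1/4$, because $\bot$ has probability at least $1/2$.

Modify the learner so that it follows a fixed policy once it has used $\lceil T\gamma\rceil$ uniform rounds. Suppose this happens with probability $p$ under $D_{jah}$. The original regret then satisfies $R\ge pT\gamma/4$. The modified regret satisfies $R'\le R+pT\gamma\le5R$.

A round that follows a policy is a probe with conditional probability exactly $\rho/2$. A uniform round is a probe with at least that probability. So for the modified learner, $N$ stochastically dominates $\mathrm{Bin}(T,\rho/2)$, and
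$$\mathbb E_0N\le T\rho/2+\lceil T\gamma\rceil\le T\rho .$$
Take $r=4T\rho/M$. Since $M\ge\max\{32,K/(8\rho)\}$, we have $r\le T\rho/8$ and $g^2r\le32T\gamma^2/K\le d/72$.

Let $(j,a,h)$ be given by Lemma 4. Under $D_{jah}$, every probe of another pair incurs regret $2g$. By (3),
$$R'\ge2g\,\mathbb E_{jah}(N-N_{ja})\ge2g\cdot\frac12\cdot\frac{T\rho}8=\frac{T\gamma}8 .\qquad∎$$

*Proof of Proposition 2.* For the upper bound, the right side of (1) gains a nonnegative term of mean at most $\xi$. The bounds of Appendix A therefore grow by at most $T\xi$. Two other options need no assumption on the expert. Playing $\pi_0$ costs at most $T\,\mathbb E\chi_{\pi^*}(x)\lesssim T(\Delta+d/n)$, and Exp4 costs at most $T\min\{1,2\sqrt\theta\}$. Take the best of the three.

The lower bound of Theorem 1 still applies. For the new term, put $\gamma=\min\{\xi,\Delta,\sqrt\theta\}/8$ and $B=T\gamma/32$. We may assume $B\ge1$. Repeat §B.3 with this $\gamma$, with $k=\lfloor1/\Delta\rfloor$, and with labels $y\equiv1$.

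The expert's regret is at most $\gamma/2\le\xi$, and $\operatorname{err}(\pi^*)\le\Delta/2$. Inequality (4) becomes $g^2r\le16B\gamma/K\le d/128$. The rest of the argument is unchanged, so every learner has regret at least $B$ on some member of the family. ∎

## F Comparison with the Best Policy in Hindsight

Let $Z_\pi(x)=\mathbb E[c(\pi^*(x))-c(\pi(x))\mid x]$. The expected regret as defined by Zhang et al. equals $R+\Gamma$, where
$$\Gamma=\mathbb E\max_{\pi\in\Pi}\sum_tZ_\pi(x_t)\ge0 .$$
Our lower bounds therefore apply to it directly. The next lemma transfers the upper bounds of Theorem 1 and Corollary 1.

**Lemma 5.** *With best-action labels, $\Gamma\le3T\phi(\nu)$.*

*Proof.* Let $Y(x)=\mathbb E[c(\pi^*(x))-c(y)\mid x]$. Definition 1 gives $Y\ge\max\{Z_\pi,0\}$ for every $\pi$. Comparing $\pi^*$ with the best imitator gives $\mathbb EY\le\nu$. Hence $\Gamma\le T\nu$.

Also, $\mathbb EZ_\pi\le0$ and $\mathbb EZ_\pi^2\le\mathbb E|Z_\pi|\le2\nu-\mathbb EZ_\pi$. For $\eta\in(0,1]$, it follows that
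$$\mathbb Ee^{\eta Z_\pi}\le1+\eta\,\mathbb EZ_\pi+\eta^2\,\mathbb EZ_\pi^2\le1+2\eta^2\nu .$$
Thus $\Gamma\le d/\eta+2\eta\nu T$. When $T\nu\ge d$, take $\eta=\sqrt{d/(T\nu)}$. In all cases, $\Gamma\le3T\min\{\nu,\sqrt{\theta\nu}\}\le3T\phi(\nu)$. ∎
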